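# The Logit Threshold of Tabular Actor-Critic Hedge Fails at Four Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Critic Hedge (ACH) is justified by a convergence theorem for weighted counterfactual regret minimization with Hedge. Its pseudocode also contains a numerical safeguard that the theorem omits: a mean-centered logit outside $(-l,l)$ is not pushed further outward. One would expect the cost of this gate to vanish as $l$ grows. For tabular logits, we show that it does so only with at most three actions. With payoffs in $[0,1]$, expected updates and small steps, the worst-case long-run regret per iteration is exactly $1/(1+e^{2l})$ for two actions, is asymptotic to $0.1258\ldots/l$ for three, and tends to $1$ for four or more, at an exponential rate that we determine. The failure also occurs in self-play from the uniform policy. For every large $l$, a $4\times2$ zero-sum game drives the average policy to almost the largest possible exploitability, even with exact advantages. With sampled returns, one $5\times2$ game does this almost surely to both the current and the average policy for all large $l$, given small decaying steps, a consistent critic and a small entropy coefficient. Finally, we give a different gate that bounds the logits at an exponentially small cost.

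## 1 Introduction

Several successful methods for imperfect-information games add advantage estimates directly to the logits of a softmax policy. They include NeuRD (Hennes et al., 2020), DeepNash (Perolat et al., 2022) and ACH (Fu et al., 2022). In tabular form this update is Hedge, which connects it to counterfactual regret minimization (CFR). Fu et al. bound the exploitability of their idealized algorithm by an $O(T^{-1/2})$ term plus a term measuring the variation of a player's own reach probabilities. If each player moves once, the second term is zero.

Hedge lets logits grow without limit, so implementations gate the update at a threshold $l$. Fu et al. use $l=6$ for Mahjong and $l=2$ for poker. Bounded logits leave some probability on bad actions, which suggests that the guarantee should extend to the gated algorithm with an extra error $e^{-\Omega(l)}$.

In this paper, we determine how far that extension is possible. All results concern tabular logits and plain gradient steps. Our contributions are as follows.

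- We find the worst-case long-run regret of the expected gated update for every number $n$ of actions. It is exponentially small in $l$ for $n=2$, of order $1/l$ for $n=3$, and exponentially close to the whole payoff range for $n\ge4$.
- We show that the same boundary holds in self-play. Gated CFR has exploitability $O(1/l)$ per information set, plus the usual step-size terms, in games with at most three actions per information set. For each large $l$, a $4\times2$ matrix game makes its exploitability almost maximal.
- We show that sampled returns make the failure permanent in a $5\times2$ game that does not depend on $l$. This result allows finite batches, importance weights and a small entropy bonus, and assumes small decaying steps and a consistent critic.
- We repair the gate by changing only its two conditions.

## 2 Notations and Background

### 2.1 Games and Exploitability

The first player receives $u\in[0,1]$ and the second receives $1-u$. For a policy profile $(\pi,\sigma)$, let
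$$\operatorname{gap}(\pi,\sigma)=\max_{\pi'}u(\pi',\sigma)-\min_{\sigma'}u(\pi,\sigma')\in[0,1].$$
This is twice the exploitability of Fu et al. In a perfect-recall game, the gap of the reach-weighted average profile after $T$ iterations is at most $T^{-1}\sum_{I\in\mathcal I}\max_a\operatorname{Reg}_T(I,a)^+$ (Zinkevich et al., 2008). Here $\mathcal I$ contains both players' information sets and $\operatorname{Reg}_T(I,a)$ is the cumulative counterfactual regret.

### 2.2 Actor-Critic Hedge

Consider one information set with $n$ actions and logits $y_t$, where $y_1=0$. Let $\pi_t=\operatorname{softmax}(y_t)$ and $z_t(a)=y_t(a)-\frac1n\sum_jy_t(j)$. We drop the index $t$ when possible. An action is **capped** if $z(a)\ge l$ and **floored** if $z(a)\le-l$.

In synchronous training the ratio clipping of ACH is inactive. Given $M$ independent episodes with actions $a_i$ and returns $G_i$, and a critic $\hat V$, Algorithm 2 of Fu et al. becomes
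$$y_{t+1}(a)=y_t(a)+\eta_t\Big[\frac1M\sum_{i=1}^M\mathbb 1\{a_i=a\}\,c_i\,\frac{G_i-\hat V_t}{\pi_t(a)}+\beta_t h_t(a)\Big].\tag{1}$$
The gate $c_i$ is $0$ if $a_i$ is capped and $G_i\ge\hat V$, or if $a_i$ is floored and $G_i<\hat V$. Otherwise it is $1$. The term $h(a)=-\pi(a)(\ln\pi(a)+H(\pi))$ is the gradient of the entropy $H$. The prose of Fu et al. calls the safeguard clipping; we analyze the rule given in their pseudocode.

### 2.3 Gated Hedge

Let action $a$ have a random return $G(a)\in[0,1]$ with mean $q(a)$. Put $V=\langle\pi,q\rangle$ and
$$U(a)=\mathbb E(G(a)-V)^+,\qquad D(a)=\mathbb E(V-G(a))^+.$$
The advantage is $A(a)=q(a)-V=U(a)-D(a)$. With an exact critic, no entropy bonus and a constant step $\eta\le1$, the expectation of (1) is
$$y_{t+1}=y_t+\eta g_t,\qquad g(a)=\mathbb 1\{a\text{ not capped}\}\,U(a)-\mathbb 1\{a\text{ not floored}\}\,D(a).\tag{2}$$
We call (2) **gated Hedge**. It has *exact advantages* if $G(a)=q(a)$, and *sampled returns* if $G(a)$ is the realized payoff in a game. In either case,
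$$-V\le -D\le g\le U\le 1-V,\qquad g(a)\ge A(a)\text{ unless $a$ is capped},\qquad g(a)\le A(a)\text{ unless $a$ is floored}.\tag{3}$$
The regret against $a$ is $\operatorname{Reg}_T(a)=\sum_{t\le T}A_t(a)$.

## 3 The Motivation of the Constructions

The gate treats an action far above the mean logit as already likely. With four actions, this need not be true.

Reward action 1 until $z=(3l,-l,-l,-l)$. The cap does not prevent this, because lowering the other logits lowers the mean. Now reward action 2 alone. Its logit rises until
$$z=\big(\tfrac73l,\;l,\;-\tfrac53l,\;-\tfrac53l\big).$$
Action 2 is now capped although its probability is about $e^{-4l/3}$. Actions 3 and 4 are floored. Progress requires action 1 to fall, but its advantage is only $-\pi(2)$. Thus $O(l/\eta)$ iterations of preparation cause about $e^{4l/3}/\eta$ iterations of almost maximal regret.

Sampled returns add a second effect. A capped action has $g(a)=-D(a)$, so two capped actions are compared by their expected shortfalls below $V$ instead of their means. Near $z=(2l,l,-l,-l,-l)$, a small sure payoff can then stay ahead of an action that almost always pays $1$.

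## 4 Theoretical Properties of the Logit Gate

We first let the returns be arbitrary, and then turn to self-play.

**Definition 1.** *The residual regret of gated Hedge is*
$$\rho_n(l)=\limsup_{\eta\downarrow0}\ \sup_{(G_t)}\ \limsup_{T\to\infty}\ \max_a\frac{\operatorname{Reg}_T(a)}T,$$
*where the supremum is over all sequences of return distributions on $[0,1]$.*

Without the gate, the residual regret is zero.

**Theorem 1.**

*(a) For every $l>0$, $\ \rho_2(l)=1/(1+e^{2l})$.*

*(b) As $l\to\infty$, $\ \rho_3(l)=(c_*+o(1))/l$, where $c_*=\frac16\big(\sqrt5-1-\ln\frac{1+\sqrt5}2\big)=0.1258\ldots$*

*(c) For $n\ge4$, $l\ge2$ and $\gamma=n(n-3)/(n-1)$,*
$$1-32n(l+4)e^{-\gamma l}\ \le\ \rho_n(l)\ \le\ 1-\tfrac1n e^{-\gamma l-1}.$$

*All lower bounds are attained with exact advantages. The one in (c) holds for every step $\eta\le1/n$.*

For example, at $l=6$ with five actions, the regret can exceed $0.999$ per iteration. The proofs of (a) and (b) also give the following guarantee.

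**Corollary 1.** *Consider a perfect-recall game with at most three actions per information set. Let each information set $I$ run (2) on the returns $f_{-p}^{\pi_t}(I)G_t(I,a)$, where $f_{-p}^{\pi_t}(I)$ is the reach probability of the opponent and chance, and $G_t(I,a)\in[0,1]$ has mean $Q^{\pi_t}(I,a)$. For all large $l$, the average profile has gap at most*
$$|\mathcal I|\Big[\frac{c_*}l+O\Big(\frac{\ln l}{l^2}+\eta+\frac1{\eta T}\Big)\Big].$$

This is the gated form of the algorithm with a fixed behavior policy in Corollary 1 of Fu et al. One more action destroys the guarantee, even when the opponent is another copy of the learner.

**Theorem 2.** *For every sufficiently large $l$ there is a $4\times2$ matrix game with the following property. Let both players run (2) from the uniform policy with any $\eta\le1/10$, using exact advantages or sampled returns. Whenever $\eta T\ge l^8$, the average profile has gap at least $1-2l^{-2}$. The current profile satisfies the same bound in all but an $O(l^{-3})$ fraction of the first $T$ iterations.*

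For $\eta=T^{-1/2}$, this covers every threshold between a constant and $T^{1/16}$. Both players' own reach probabilities equal $1$, so without the gate the gap would be $O(T^{-1/2})$.

The game in Theorem 2 depends on $l$. The next theorem uses one game for all large thresholds and applies to the stochastic update (1).

**Theorem 3.** *For every $\varepsilon>0$ there are a $5\times2$ game with one chance move and constants $l_0,\beta_0>0$ with the following property. Let both players run (1) from the uniform policy with any $l\ge l_0$, any $M\ge1$ and any schedule $\beta_t\in[0,\beta_0]$. Assume that:*

- *the steps are deterministic, with $0<\eta_t\le e^{-5l-7}$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$;*
- *each critic $\hat V_t\in[0,1]$ is determined by earlier episodes, and $\hat V_t-V_t\to0$ almost surely.*

*Then almost surely $\liminf\operatorname{gap}\ge1-\varepsilon$, for both the current and the average profile.*

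We have not optimized the thresholds needed in Theorems 2 and 3, and do not claim those two theorems for $l=2$ or $l=6$. The proofs are in the Appendix.

## 5 A Practical Repair of the Gate

The failure is not a necessary cost of masking updates to bound the logits. Replace the two conditions as follows:

- $a$ is floored if $\pi(a)\le e^{-l}$;
- $a$ is capped if $\pi(a)\ge\frac1{3n}$ and $\min_j\pi(j)\le e^{-l-3}$.

**Theorem 4.** *With these conditions, $l\ge\ln n$ and $\eta\le1$, update (2) keeps $\max y_t-\min y_t\le l+4$. For all return sequences and all $a$,*
$$\operatorname{Reg}_T(a)\le\frac{\ln n}\eta+(3n+1)\Big(ne^{-l}+\frac\eta8\Big)T.$$

Any softmax learner with logit range at most $l+4$ loses at least $\frac12e^{-l-4}$ per iteration against $q=(1,0,\dots,0)$. The dependence on $l$ is therefore optimal. In the setting of Corollary 1, now with any number of actions, the choices $l=\ln T$ and $\eta=T^{-1/2}$ restore the rate $O(T^{-1/2})$ in each fixed game.

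## 6 Related Work

Logit thresholding was used by Hennes et al. (2020), and later by Perolat et al. (2022) and Fu et al. (2022). The no-regret guarantees for NeuRD and for the idealized form of ACH concern the ungated update, so our results do not contradict them. Hennes et al. also add a forfeit action to matching pennies to show that softmax policy gradient adapts much worse than Hedge. We borrow forfeit actions for a different purpose, which is to lower the mean logit.

The closest discussion we know is by Dewey et al. (2026). They note that the centered gate biases the update and leaves probability on dominated actions. They also observe that adding losing actions degrades the learning algorithm of DeepNash, which they attribute to variance. Morrill et al. (2022) study the importance weights behind that variance. Theorems 1 and 2 need no variance, and their errors grow with $l$ while the probability of dominated actions shrinks. We know of no earlier regret bound for the centered gate.

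Slow escape from a corner of the simplex is familiar for softmax policy gradient (Mei et al., 2020; Li et al., 2021). Section 3 shows that the gate reintroduces it into an update designed to avoid it. Mei & Osband (2026) give a suboptimal fixed point for a different sign-dependent gate, but their example needs shared parameters. Keeping exponential weights away from zero by projection is classical (Herbster & Warmuth, 2001). Theorem 4 shows that masking alone also suffices.

## 7 Conclusions

For tabular logits, the worst-case cost of the ACH gate vanishes with the threshold exactly when there are at most three actions. With four actions, self-play can be almost maximally exploitable. With five actions and sampled returns, it can stay so forever under the assumptions of Theorem 3. A gate based on probabilities restores the regret guarantee for the expected update. These are worst-case results, and they do not show that the effect occurs in any particular trained network.

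## References

- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- R. Dewey, J. Botyánszki, C. C. Moallemi and A. T. Zheng. Outbidding and outbluffing elite humans: Mastering Liar's Poker via self-play and reinforcement learning. arXiv:2612.09196, 2026.
- H. Fu et al. Actor-critic policy optimization in a large-scale imperfect-information game. ICLR, 2022.
- D. Hennes et al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. AAMAS, 2020.
- M. Herbster and M. K. Warmuth. Tracking the best linear predictor. JMLR, 2001.
- G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.
- J. Mei and I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.
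- D. Morrill, E. Saleh, M. Bowling and A. Greenwald. Interpolating between softmax policy gradient and neural replicator dynamics with capped implicit exploration. arXiv:2206.02036, 2022.
- J. Perolat et al. Mastering the game of Stratego with model-free multiagent reinforcement learning. *Science*, 2022.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. NeurIPS 20, 2008.

## Appendix

Throughout, $\Delta$ denotes a one-step increment and $O(\cdot)$ hides absolute constants. By (3), one step of (2) changes any difference of logits, and any log-probability, by at most $\eta$.

### A.1 Three Lemmas

**Lemma 1.** *Suppose each step changes every logit difference by at most $\kappa$, leaves capped logits at or below the old maximum, and leaves floored logits at or above the old minimum. Then $\max y-\min y\le B:=nl+(n-1)\kappa$ at all times. For (2), this holds with $\kappa=\eta$.*

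*Proof.* Suppose $y(a)-y(j)$ exceeds $B$ after the first violating step. Before that step, $a$ is within $\kappa$ of the maximum and $j$ is within $\kappa$ of the minimum. If $a$ is capped and $j$ is floored, there is no violation. By symmetry, assume $z(a)<l$. Then every coordinate of $z$ is below $l+\kappa$, so before the step
$$y(a)-y(j)=2z(a)+\sum_{i\ne a,j}z(i)<nl+(n-2)\kappa=B-\kappa.$$
This is a contradiction. ∎

Let $b^+(a)=\mathbb 1\{a\text{ capped}\}U(a)$ and $b^-(a)=\mathbb 1\{a\text{ floored}\}D(a)$, so that $g=A-b^++b^-$. A floored action has probability at most $e^{-l}$, so $\langle\pi,b^-\rangle\le ne^{-l}$. Let $\Phi=\ln\sum_ae^{y(a)}$. As in the usual analysis of Hedge (Cesa-Bianchi & Lugosi, 2006), Jensen's inequality, Hoeffding's lemma and $\langle\pi,A\rangle=0$ give
$$0\le\Delta\Phi-\eta\langle\pi,b^--b^+\rangle\le\eta^2/8.\tag{4}$$

**Lemma 2.** *For any rule that declares actions capped or floored, there is $E\in[0,\eta T/8]$ such that*
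$$\operatorname{Reg}_T(a)=\frac{\ln(n\pi_{T+1}(a))}\eta+E+\sum_{t\le T}\big[b_t^+(a)-b_t^-(a)+\langle\pi_t,b_t^--b_t^+\rangle\big].\tag{5}$$
*In particular,*
$$\operatorname{Reg}_T(a)\le\frac{\ln n}\eta+\frac{\eta T}8+\sum_{t\le T}\Big[(1-\pi_t(a))b_t^+(a)+\sum_{j\ne a}\pi_t(j)b_t^-(j)\Big].\tag{6}$$

*Proof.* Sum $\Delta\ln\pi(a)=\eta(A(a)-b^+(a)+b^-(a))-\Delta\Phi$ over $t$ and use (4). Dropping nonpositive terms gives (6). ∎

By (3), each bracket in (6) is at most $1-\pi_t(a)$.

**Lemma 3.** *Suppose action 1 has the largest logit. Apply (2) with deterministic returns $(1,0,\dots,0)$ until $z(j)\le-l+\eta$ for all $j\ne1$. This takes at most $n(l+4)/\eta$ steps, and then $y(1)-y(j)\ge n(l-\eta)$ for all $j\ne1$.*

*Proof.* Let $s=y(1)-\max_{j\ne1}y(j)$. Before stopping, the highest of the other logits falls by $\eta\pi(1)$. Each remaining one either falls by the same amount, or is floored and lies more than $\eta$ below it. Hence $\Delta s\ge\eta\pi(1)\ge\eta/(1+ne^{-s})$.

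It follows that $s-ne^{1-s}$ gains at least $\eta$ per step. By Lemma 1 it stays in $[-en,\,nl+n]$, which bounds the number of steps. At the end, $z(1)\ge(n-1)(l-\eta)$, which gives the last claim. ∎

### A.2 Proof for Theorem 1 and Corollary 1

**Two actions.** The bracket in (6) vanishes unless $a$ is capped and the other action is floored. In that case it is at most $1-\pi(a)\le1/(1+e^{2l})$. Conversely, against $q=(1,0)$, Lemma 1 gives regret at least $1/(1+e^{2l+\eta})$ per step. This proves (a).

**Four or more actions, upper bound.** Let $\eta\le1/n$. Suppose $a$ is capped and lies $d>0$ below the maximum. By Lemma 1,
$$nl\le nz(a)\le-d+(n-2)(B-d),$$
so $d\le\gamma l+1$. Every capped action therefore has $\pi(a)\ge e^{-\gamma l-1}/n$. If $a$ is not capped, the bracket in (6) is at most $1-1/n$, because the most likely action is never floored. In both cases the bracket is at most $1-e^{-\gamma l-1}/n$.

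**Four or more actions, lower bound.** Alternate the phase of Lemma 3 with $N=\lfloor e^{\gamma l-2}/\eta\rfloor$ steps of $q=(0,1,0,\dots,0)$. Shift the logits so that $y(1)=0$ when these $N$ steps begin. All other logits are then at most $-n(l-\eta)$.

Only $y(2)$ can rise. It does so only when $z(2)<l$, which implies
$$(n-1)y(2)<nl-(n-2)n(l-\eta).$$
Allowing for one step, $y(2)\le-\gamma l+n\eta\le-\gamma l+1$ throughout. While $y(1)\ge-1$, we have $\pi(2)\le e^{2-\gamma l}$, and $y(1)$ falls by at most $\eta\pi(2)$ per step. By induction, $y(1)\ge-1$ for all $N$ steps and $\sum\pi(2)\le1/\eta$. Since $\gamma l>2$, action 1 still leads, so the cycle can be repeated.

If the first phase takes $J\le n(l+4)/\eta$ steps, the cycle has length $N+J$ and regret at least $N-J-1/\eta$ against action 2. The ratio is at least
$$1-\frac{2J+1/\eta}{N}\ge1-32n(l+4)e^{-\gamma l}.$$
This proves (c).

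**Three actions, upper bound.** Let $W(x)>0$ solve $W(1+W)=e^x$, and put $f(x)=2W(x)-\ln(1+W(x))$. Then $f'=W$, $\ 0\le f,W\le e^x$, and $f(0)=6c_*$.

Let $s$ be the difference between the two largest logits, and let $x=\Phi-\min y-3l$. Both change by at most $\eta$ per step. Lemma 1 gives
$$x\le2\eta+2e^{-s}.\tag{7}$$

Suppose $a$ is capped, $i$ has the smallest logit, and $j$ is the third action. Then $2y(a)\ge y(j)+y(i)+3l$, that is, $\pi(a)^2\ge\pi(j)e^{-x}$. So $w=\pi(j)/\pi(a)$ satisfies $w(1+w)\le e^x$. Together with $\pi(i)\le e^{-l}$, this gives
$$1-\pi(a)\le W(x)\pi(a)+e^{-l}.\tag{8}$$
The same inequality for the logits and Lemma 1 give $y(j)-y(a)\le\eta$.

Put $K=2\ln l$. If $s\ge K$, only the leading action can be capped, so $(1-\pi(a))b^+(a)\le2e^{-K}$.

Now suppose $s\le3l-2K$. The smallest logit can fall only if $\min z>-l-\eta$. Since $3\min z=s-2(\max y-\min y)$, this forces $x\le-K+3$, and hence $W(x)=O(e^{-K})$. Whether or not the smallest logit falls, (4), (7) and Taylor's formula give
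$$\Delta f(x)\le-\eta W(x)\pi(a)b^+(a)+\eta\,O(e^{-K}+\eta).$$
By (8), for every action $a$,
$$(1-\pi(a))b^+(a)\le-\Delta f(x)/\eta+O(e^{-K}+\eta).\tag{9}$$

Open a block at the first iteration with $s<K$, close it when $s>3l-2K$, and repeat. Inside blocks (9) telescopes, and outside blocks $s\ge K$. Every block except the first opens with $s\ge K-\eta$, and so with $f(x)\le f(0)+O(e^{-K}+\eta)$ by (7). Consecutive openings are at least $6(l-K)/\eta$ steps apart. Substituting in (6),
$$\frac{\operatorname{Reg}_T(a)}T\le\frac{c_*}{l-K}+O\Big(l^{-2}+\eta+\frac1{\eta T}\Big).$$
This proves the upper bound in (b). Corollary 1 follows by summing this bound, or the one for two actions, as in Section 2.1. The returns used there lie in $[0,1]$, and their regret is the counterfactual regret.

**Three actions, lower bound.** Now put $K=\frac12\ln l$, let $\eta\le l^{-2}$, and define $x=\Phi-y(3)-3l$ and $w=\pi(2)/\pi(1)$. A cycle starts with the phase of Lemma 3, after which $|x|=O(\eta+e^{-l})$. Then, until $x\le-K$, use the deterministic returns
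$$(q(1),q(2))=\begin{cases}(1,0)&\text{if }z(1)<l+\eta\quad\text{(type 1)},\\(0,1)&\text{otherwise}\quad\text{(type 2)}.\end{cases}$$
Let $q(3)$ be the $\pi$-weighted mean of $q(1)$ and $q(2)$. Then $A(3)=0$ and $\Delta x=\Delta\Phi$.

This rule keeps action 1 capped. Action 2 is not capped while $x<\ln2$, because two capped actions would give $e^{-2x}\le\pi(1)\pi(2)\le\frac14$. In that range a step of type 2 is ungated, lowers $y(1)-y(2)$ by $\eta$, and has $0\le\Delta x\le\eta^2/8$. Since action 1 is capped, $y(1)-y(2)\ge-\eta$. The initial run of type 2 therefore has at most $3l/\eta+3$ steps, and $|x|=O(1/l)$ throughout it.

Consider the remaining steps, as long as $-K<x<\ln2$. Type 1 raises $z(1)$ by at most $\eta/3$, and type 2 lowers it by at least $\eta/3$. Hence $z(1)\in[l,l+2\eta]$, and no two consecutive steps have type 2. The identity
$$w(1+w)=(1-\pi(3))\,e^{x-3(z(1)-l)}$$
gives $w=W(x)(1+O(\eta+e^{-l}))$. In particular, action 2 is not floored. By (4),
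$$\Delta x=-\eta\pi(1)b^+(1)+O(\eta^2),$$
and in a step of type 1 we have $\pi(1)b^+(1)=(1-\pi(3))w/(1+w)^2=\Omega(e^{-K})$.

So $x$ stays below $\ln2$ and reaches $-K$ within $O(Ke^K/\eta)=o(l/\eta)$ steps. In each of these steps,
$$-\Delta f(x)\le\eta(1-\pi(1))b^+(1)+\eta\,O(\eta+e^{-l}).$$
Summing gives $\sum(1-\pi(1))b^+(1)\ge(f(0)-o(1))/\eta$. At the end action 1 leads, so the cycle can be repeated.

A cycle has at most $(6+o(1))l/\eta$ steps. At all times $b^-(1)=0$ and $b^+(2)=b^+(3)=0$. The bracket in (5) for $a=1$ is therefore at least $(1-\pi(1))b^+(1)$. The first term of (5) is bounded in $T$ by Lemma 1. Hence $\rho_3(l)\ge(c_*-o(1))/l$. ∎

### A.3 Proof for Theorem 2

Let $v=l^{-2}$ and $\delta=l^{-4}$. The row player has a safe action $S$, a risky action $R$ and two forfeits, with the following payoffs.

| | $L$ | $C$ |
|---|---|---|
| $S$ | $v$ | $v+\delta$ |
| $R$ | $1$ | $0$ |
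| $F_1,F_2$ | $0$ | $0$ |

One step counts as $\eta$ units of *time*, and a *rate* is an increment divided by $\eta$. All estimates are for large $l$ and hold in both feedback models.

**The column player.** Let $p$ be the probability of $L$ and $m=\ln(p/(1-p))$. The column player's expected payoff from $L$ exceeds that from $C$ by $k=\delta\pi_S-\pi_R$. By (2), $|m|\le2l+\eta$, $\ |\Delta m|\le\eta$, and
$$\Delta m\le\eta k\ \text{ if }m>-2l,\qquad\Delta m\ge\eta k\ \text{ if }m<2l.\tag{10}$$

**The row player.** The forfeits share a logit $y(F)$, which never rises. Let $\pi_F$ be their total probability, $u_a=y(a)-y(F)$, and $d=y(S)-y(R)$. Then
$$F\text{ floored}\iff u_S+u_R\ge4l,$$
$$S\text{ capped}\iff3u_S-u_R\ge4l,\qquad R\text{ capped}\iff3u_R-u_S\ge4l.$$
When $F$ is not floored, it falls at the largest possible rate $V$, so neither $u_a$ decreases. When $F$ is floored and $u_a\le0$, action $a$ is floored too. Thus $u_a\ge-\eta$ always, and $\pi_F\le2.3\min(\pi_S,\pi_R)$.

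We split the trajectory into cycles of four stages. The first cycle starts at $d=m=0$.

**Stage 1: from $d\in[-\eta,0]$ until $d\ge1$.** Here $\pi_S<3/4$, $\ \pi_R\ge1/7$, $\ k\le-1/8$, and $R$ is not floored. By (10), within time $O(l)$ we have $m\le\ln(v/8)$, and then $p\le v/8$ for the rest of the stage.

From that point on, $V\le\frac34(v+\delta)+\frac v8\le v$. So $D(S)=0$ and $g(S)\ge0$. Also
$$g(R)\le A(R)=p(1-\pi_R)-\pi_Sq(S)\le-v\pi_S/2.$$
Hence $d$ rises at rate at least $v\pi_S/2$. If $S$ is not capped, (3) improves this rate to $q(S)-p\ge v/2$.

Before that point, $d$ falls at rate at most $1$, and $k\le-0.9$ whenever $d\le-5$. If the stage starts at $m=m_0$, it follows that
$$d\ge-6-(m_0+\ln(8/v))^+/0.9.$$
In the first cycle this gives $d\ge-2.4\ln l$, so the stage lasts time $O(l^5)$. In every cycle it gives $d\ge-2.4l$, and the other stages will have $d\ge-\eta$.

The quantity $u_R$ can increase only if $R$ is not capped or $F$ is not floored. In the first case $u_R<8l/3+\eta$ by Lemma 1. In the second case $u_R<2l-d/2\le3.2l$. So $u_R\le3.2l+\eta$ at all times.

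If $S$ is capped, then $3d\ge4l-2u_R$, so $d\ge-0.8l-1$. Once $p\le v/8$, the rate of $d$ is therefore always $\Omega(ve^{-0.8l})$. The stage lasts time at most $e^{0.9l}$.

Finally, when $d\ge0$, action $S$ is not floored, and $d$ rises at rate at most $A(S)+V\le2v$. The stage thus lasts time at least $l^2/3$. Since $k\le-1/8$ throughout, it ends with $m\le-2l+\eta$.

**Stage 2: until $z(R),z(F)\le-l+\eta$.** Since $k\le\delta$, for the next $l^4$ units of time we have $m\le-2l+2$, and so $p\le\delta$. Let $s=\min(d,u_S)$, which is at least $-\eta$ initially. While $s\ge-\eta$, we have $\pi_S\ge1/5$ and $V\ge v/5$.

Among $R$ and the forfeits, an action that is not floored has $g\le p-V$. A floored one has $g\le p$ and lies more than $\eta$ below the highest of the three. So their maximum falls at rate at least $V-p$. Also $g(S)\ge-(V-v)^+\ge-\delta-p$.

Thus $s$ rises at rate at least $v/6$, and the stage ends within time $O(l^3)$ by Lemma 1. At its end,
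$$d\ge4l-4\eta,\qquad u_S\ge4l-4\eta,\qquad u_S+u_R\ge4l-4\eta.$$
The last inequality persists forever, because $u_S+u_R$ cannot decrease while it is below $4l$. From now on, $d\ge0$ implies $\pi_F\le3e^{-2l}$.

**Stage 3: until $d<\ln(4/\delta)$.** Here $\pi_R\le\delta/4$ and $k\ge\delta/2$. By (10), after time $O(l^5)$ we have $m\ge2l-\eta$ for the rest of the stage.

We show that the stage lasts time at least $e^{4l/3-13}$. Shift the logits so that $y(S)=0$ at its start. We claim that during this time
$$-12\le y(S)\le0,\qquad y(R)\le-4l/3+1,\qquad y(F)\le-4l+4\eta.$$
Assume these bounds up to the current step. Then $S$ is capped and does not rise. Action $R$ rises only if $3y(R)<4l+y(S)+2y(F)\le-4l+8\eta$, so its bound is preserved. The logit of $S$ falls at rate
$$D(S)\le(V-q(S))^++\mathbb E(q(S)-G(S))^+\le\pi_R+\delta p(1-p)\le e^{13-4l/3}+\delta e^{-|m|}.$$
The first term contributes at most $1+o(1)$ in total. While $m$ climbs to $2l$, it spends time at most $3/\delta$ in each interval between consecutive integers. So the second term contributes at most $6/(1-e^{-1})<10$ during the climb, and $o(1)$ afterwards. The total is below $12$, which proves the claim.

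**Stage 4, if Stage 3 ends: until $d\le0$.** The stage starts with $m\ge2l-\eta$. Suppose $m\ge l$ and $0<d<\ln(4/\delta)$. Then $\pi_R\ge\delta/10$, and the rate of $d$ is at most
$$A(S)+D(R)\le-\pi_R(p-q(S))+\pi_F+(1-p)\le-\pi_R/2.$$
Since $k\ge-\pi_R$, (10) shows that $m$ stays above $2l-\eta-2(\ln(4/\delta)+\eta)>l$. So the suppositions persist until $d\le0$. The stage lasts time $O(l^5)$ and ends with $d\in[-\eta,0]$, which starts a new cycle.

**Conclusion.** Call an iteration *stuck* if it is in Stage 3 and $m\ge2l-\eta$. The first stuck stretch begins by time $O(l^5)$. Every completed stretch lasts time at least $e^{4l/3-14}$, and the next begins within time $2e^{0.9l}$. If $\eta T\ge l^8$, all but an $O(l^{-3})$ fraction of the first $T$ iterations are therefore stuck.

The deviations $R$ and $L$ show that every profile has gap at least $p-v-\pi_R$. This expression is affine in the profile, is always at least $-2$, and is at least $1-v-\delta$ at stuck iterations. Both claims follow. ∎

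### A.4 Proof for Theorem 3

Fix a sufficiently small $v\le\varepsilon/4$. Let $\delta=v^4$ and $\beta_0=v^5$, and take $l_0$ large in terms of $v$. The game is as follows.

| | $L$ | $C$ |
|---|---|---|
| $S$ | $2v$ | $2v+\delta$ |
| $R$ | $1$ with probability $1-v$, otherwise $v$ | $v$ |
| $F_1,F_2,F_3$ | $0$ | $0$ |

Keep the notation $d,p,m,\pi_F$. The column player's payoff difference is now $k=\delta\pi_S-(1-v)^2\pi_R$.

For at most five actions, the entropy gradient has the following properties.

- We have $|h(a)|\le2$ and $\sum_ah(a)=0$.
- If $\pi(a)\le1/5$, then $h(a)\ge0$, because $H\le\ln5$.
- We have $\langle\pi,h\rangle=-\operatorname{Cov}_{a\sim\pi}(\pi(a),\ln\pi(a))\le0$.
- We have $\min y-y(a)\le h(a)\le\max y-y(a)$, because $-\ln\max\pi\le H\le-\ln\min\pi$.

While the logit range is at most $5l+4$, a step of (1) changes any logit difference by at most $\eta_t(5e^{5l+4}+4)\le1$. By the last property, Lemma 1 applies inductively with $\kappa=1$. All probabilities therefore stay above $e^{-5l-4}/5$.

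For a smooth function $X$ of one player's centered logits, call $\langle\nabla_yX,g+\beta h\rangle$ its *drift*. We use the following standard stochastic approximation argument.

**Lemma 4.** *On almost every trajectory the following holds. If $-\infty\le x_0<x_1$ and the drift exceeds a positive constant at all large $t$ with $X_t\in(x_0,x_1)$, then $\limsup X_t\le x_0$ or $\liminf X_t\ge x_1$.*

*Proof.* The centered logits and the importance weights are bounded, and $U$ and $D$ are Lipschitz in the baseline. By Taylor's formula, $\Delta X_t=\eta_t(\text{drift}+o(1))+\xi_t$. Here $\xi_t$ is a martingale difference bounded by a constant times $\eta_t$, plus a remainder bounded by a constant times $\eta_t^2$. So $\sum_t\xi_t$ converges almost surely, and $\Delta X_t\to0$.

On such a trajectory, $X_t$ crosses any nondegenerate closed subinterval of $(x_0,x_1)$ downward only finitely often. If both alternatives fail, $X_t$ must therefore converge to a point of $(x_0,x_1)$. This contradicts $\sum_t\eta_t=\infty$. ∎

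Since $X_t$ is bounded, only the second alternative is possible when $x_0=-\infty$.

**Step 1: the forfeits reach the lower threshold.** Both $S$ and $R$ always pay at least $v$, so
$$g(S),\,g(R)\ge-(V-v)^+\ge-(1-v)V.$$
A forfeit has $g=-V$ unless it is floored, in which case $g=0$.

Take $X=\ln((\pi_S+\pi_R)/\pi_F)$ and suppose $\pi_S+\pi_R<1/5$. Then $h(S),h(R)\ge0$, and so $\sum_i\pi(F_i)h(F_i)\le0$. The entropy part of the drift is therefore nonnegative. Floored forfeits carry at most a fraction $4e^{-l}$ of $\pi_F$. So the drift is at least $V(v-4e^{-l})$, which is bounded away from zero. By Lemma 4, eventually $\pi_S+\pi_R\ge1/6$ and $V\ge v/6$.

Next take $X=-z(F_i)$. When $X<l$, its drift is eventually at least $\frac25\min(V,v)-2\beta_0\ge v/15-2\beta_0>0$. So eventually $z(F_i)\le-l+0.1$ for all $i$, and $z(S)+z(R)\ge3l-0.3$. From then on:

- $\pi_F\le4e^{-2l}$;
- if $S$ is capped, then $\pi_F\le4e^{-2l}\pi_S$;
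- if $|d|\le l-1$, then $S$ and $R$ are both capped.

**Step 2: a lead for $S$ grows.** Let $\theta=\ln(8/v^2)$ and suppose $\theta<d<l-1$. Then $\pi_R\le v^2/8$ and $1.9v\le V\le2v+\delta+\pi_R$. Hence $D(S)\le v^2/4$. Against any column policy, $R$ pays $v$ with probability at least $v$, so $D(R)\ge0.9v^2$.

Both actions are capped, so the drift of $d$ is at least $D(R)-D(S)-4\beta_0\ge v^2/2$. By Lemma 4, either $\limsup d\le\theta$ or $\liminf d\ge l-1$.

**Step 3: $S$ obtains that lead.** Suppose $\limsup d\le\theta$. Eventually $d<\theta+1$, so $\delta\pi_S\le22v^2\pi_R$ and $\pi_R\ge v^2/140$. Thus $k\le-v^2/280$. As in (10), the drift of $m$ is at most $k+4\beta_0\le-v^2/300$ whenever $m>-2l$. Lemma 4 applied to $-m$ shows that eventually $p\le e^{-l}$.

From then on, $q(R)\le1.1v$ and $V\le2v+\delta\pi_S-0.9v\pi_R\le2v$. So $D(S)=0$ and $g(S)\ge0$. Also $R$ is not floored, because $2z(R)\ge3l-0.3-d$. We bound the drift of $d$ in two cases.

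If $S$ is not capped, the drift is at least $q(S)-q(R)-4\beta_0\ge v/2$.

If $S$ is capped, then
$$g(R)\le A(R)=-\pi_S(q(S)-q(R))+\pi_Fq(R)\le-v\pi_S/2.$$
For $\pi_S\ge1/5$, the drift is at least $v/10-4\beta_0>0$. For $\pi_S<1/5$, action $R$ is the most likely one, so $h(S)\ge0\ge h(R)$. The drift is then at least $v\pi_S/2\ge ve^{-5l-4}/10$.

In all cases the drift exceeds a positive constant. Lemma 4 gives $\liminf d\ge\theta+1$, a contradiction.

**Step 4: the opponent exploits $S$.** We now have $\liminf d\ge l-1$. Eventually $\pi_R\le e^{2-l}$ and $k\ge\delta/2$. The drift of $m$ is then at least $\delta/2-4\beta_0>0$ whenever $m<2l$, so $\liminf m\ge2l$.

The deviations $R$ and $L$ show that every profile has gap at least $(1-v)p-2v-\pi_R$. Eventually this is at least $1-4v\ge1-\varepsilon$. The expression is affine, so the same lower limit holds for the average profile. ∎

### A.5 Proof for Theorem 4

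Suppose $y(a)-y(j)$ exceeds $l+4$ after the first violating step. Before that step it exceeds $l+3$, and $a$ is within $1$ of the maximum. So $\pi(a)\ge1/(en)$ and $\pi(j)<e^{-l-3}$. Then $a$ is capped and $j$ is floored, and their difference cannot increase. This proves the range bound.

Let $X=\Phi-\min y=-\ln\min\pi$, $\ \Psi=(X-l-2)^+$ and $\alpha=ne^{-l}+\eta/8$. Note that $|\Delta X|\le1$ and $\Psi_1=0$. We claim that
$$\Delta\Psi\le\eta\big(\alpha-\langle\pi,b^+\rangle\big).$$

If $X<l+1$, then $b^+=0$ and $\Psi$ stays at zero. If $X\ge l+1$, every logit within $1$ of the minimum is floored, so the minimum does not fall. By (4), $\Delta X\le\eta(\alpha-\langle\pi,b^+\rangle)$. When $b^+=0$, the claim follows from $\Delta\Psi\le(\Delta X)^+$. When $b^+\ne0$, we have $X\ge l+3$, so $\Delta\Psi=\Delta X$.

Summing the claim gives $\sum_{t\le T}\langle\pi_t,b_t^+\rangle\le\alpha T$. Capped actions have probability at least $1/(3n)$, so $\sum_{t\le T}b_t^+(a)\le3n\alpha T$. Substituting in (6) gives $\operatorname{Reg}_T(a)\le(\ln n)/\eta+(3n+1)\alpha T$. ∎
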